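# Asymptotics for regularized local smoothers with large regularization parameters and nonconvex penalizers

Claude

*Autonomous unpublished manuscript*

**Abstract:** Franke et al. [6] expanded the regularized local least-squares estimate of a smooth curve when the regularization parameter λ vanishes sufficiently fast. We remove this restriction and the restriction to quadratic penalizers, for smooth regression functions on grids of any dimension. For least squares, we obtain bias and variance for every λ ≥ 0 for which the overall smoothing range shrinks, and a necessary and sufficient condition for asymptotic normality at interior points. The main result allows a nonsmooth data term and nonconvexity of both terms. The penalizers are fixed, the regularizer is increasing and locally quadratic, and the scores satisfy an identification condition and an exponential moment condition. Under logarithmic rate conditions, all stationary points in a fixed box then agree to first order, uniformly up to the boundary, with one explicit linear estimate.

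## 1 Introduction

Let the observations follow the model

$$f_j=\mu(x_j)+\varepsilon_j,\qquad x_j=j/N,\quad j\in I=\{1,\dots,N\}^d, \tag{1}$$

with i.i.d. errors whose law does not depend on $N$. Curves correspond to $d=1$ and images to $d=2$. Following Mrázek et al. [13], we estimate $\mu$ by means of

$$Q(u)=\sum_{i,j\in I}\Psi_D(|u_i-f_j|^2)\,k_{i-j}+\frac\lambda2\sum_{i,j\in I}\Psi_S(|u_i-u_j|^2)\,\ell_{i-j}. \tag{2}$$

For kernels $K,L$ and bandwidths $h,g$, the weights $k_j$ and $\ell_j$ are proportional to $K(j/Nh)$ and $L(j/Ng)$ and sum to 1 over $\mathbb Z^d$. This normalization only rescales $\lambda$. The choice $Nh<1$ gives regularization without localization.

Franke et al. [6, Theorem 2.1] treat $d=1$ and $\Psi_D(s^2)=\Psi_S(s^2)=s^2$. They show that the minimizer is asymptotically a shifted Priestley-Chao estimate. Their assumptions include $\lambda=O(g^s)$ for some $s>1/2$ and $Nh^4,Ng^4\to\infty$. In that range the regularizer has no first-order effect on the variance.

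Theorem 2.1 below extends their expansion to constant and diverging $\lambda$, and to bounded $Nh$ and $Ng$. Theorem 2.2 carries it over to every stationary point of (2) in a fixed box. It covers, for example, absolute, Huber and redescending data terms combined with quadratic or Perona-Malik regularizers. We do not treat jumps of $\mu$, the total variation regularizer, or penalizers that change with $N$.

The work of [6] was continued in two theses. Kabajah [10] studies Huber data terms with quadratic and more general regularizers. Kourabi [11] considers least squares with dependent errors and with a Dirac data kernel. We did not have their full texts at hand. We believe that a variance factor like that of Lemma 3 occurs in this line of work, and we claim no novelty for the formula itself.

The closest result in method is due to García Trillos and Murray [7]. They use barriers and a maximum principle to obtain uniform rates for quadratic graph regularization with a smooth, strongly convex loss and bounded noise. Green et al. [8] give $L^2$ rates for the quadratic loss. Equivalent kernels go back to Silverman [15], and linearization through pseudo-data was established for splines by Cox [3] (compare also Shang and Cheng [14]). Nonconvex local smoothers with $\lambda=0$ are analysed in [2] and [9], and stationary points of parametric problems in [12]. We know of no earlier expansion or limit law for the stationary points of (2) with both terms nonconvex.

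## 2 Asymptotic expansion

We first describe the least-squares estimate by a random walk, and then reduce general penalizers to this case. Throughout, we assume

**(A1)** a) $K$ and $L$ are bounded probability densities which are nonincreasing functions of $|x|$ and vanish for $|x|>1$. We fix $r_0\in(0,1]$ with $L(x)>0$ for $|x|\le r_0$.

b) $H=Nh\ge 1/2$, $G=Ng\ge 1/r_0$ and $\lambda\ge0$. As $N\to\infty$, we have $g\to0$ and $b=h+g\sqrt\lambda\to0$.

**(A2)** $\mu$ extends to $\mathbb R^d$ with bounded derivatives up to order 2, and its second derivatives are Hölder continuous with exponent $\beta\in(0,1]$.

All statements refer to large $N$. Positive constants $c,C$ do not depend on $N,h,g,\lambda$, and $\asymp$ denotes equality up to such constants. We write $\|\cdot\|$ for the maximum norm. Products, moduli and inequalities of vectors are taken coordinatewise.

Sums over sites run over $I$ unless stated otherwise. By symmetry, $p_i=\sum_jk_{i-j}$ and $q_i=\sum_j\ell_{i-j}$ lie in $[2^{-d},1]$. We set

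$$P=\operatorname{diag}(p_i),\qquad \mathbf K=(k_{i-j}),\qquad \Pi=(\ell_{i-j}/q_i),\qquad (Az)_i=\sum_j\ell_{i-j}(z_i-z_j),$$

$$T=(P+\lambda A)^{-1},\qquad S=T\mathbf K.$$

**Proposition 1** *For $\Psi_D(s^2)=\Psi_S(s^2)=s^2$, the minimizer of (2) is $Sf$. The matrix $T$ has nonnegative entries, $TP$ and $S$ are stochastic, and*

$$S_{ij}\le\frac C{1+\lambda}\sum_{n\ge0}e^{-cn/(1+\lambda)}(\Pi^n\mathbf K)_{ij}, \tag{3}$$

$$\sum_j(T_{ij}+S_{ij})|x_j-x_i|^2\le Cb^2. \tag{4}$$

*In particular, $\|S\mu-\mu\|\le Cb$.*

**Proof:** As in [6], the normal equations are $(P+\lambda A)u=\mathbf Kf$. Write $P+\lambda A=\hat P-\lambda\Lambda$ with $\hat P=\operatorname{diag}(p_i+\lambda q_i)$ and $\Lambda=(\ell_{i-j})$. The row sums of $\lambda\hat P^{-1}\Lambda$ are at most $1-2^{-d}/(1+\lambda)$. Hence

$$T=\sum_{n\ge0}(\lambda\hat P^{-1}\Lambda)^n\hat P^{-1} \tag{5}$$

for every $\lambda$. This gives nonnegativity and (3). Since $A\mathbf 1=0$, we have $S\mathbf 1=TP\mathbf 1=\mathbf 1$.

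Fix $i$ and let $z_j=|j-i|^2$. Then

$$-(Az)_j\le G^2+2(j-i)\cdot\sum_l\ell_{j-l}(l-j).$$

The $\nu$-th coordinate of the last sum has modulus at most $G$. By symmetry of $\ell$, it can be positive only if $j_\nu\le G$, and negative only if $j_\nu\ge N+1-G$. Therefore $-(Az)_j\le(2d+1)G^2$. Evaluating $z=TPz+\lambda TAz$ at $i$ gives $(TPz)_i\le C\lambda G^2$. As $k_j=0$ for $|j|>H$, (4) follows. ∎

By (5), $S_{ij}$ is the probability that the following walk, started at $i$, ends at $j$. From a site $l$, it moves to $j$ and continues with probability $\lambda\ell_{l-j}/\hat P_{ll}$. It moves to $j$ and stops with probability $k_{l-j}/\hat P_{ll}$.

We call the corresponding walk on $\mathbb Z^d$ the *free walk*. Its total displacement has the law

$$W=(1-\vartheta)\sum_{n\ge0}\vartheta^n\,k*\ell^{*n},\qquad\vartheta=\frac\lambda{1+\lambda}.$$

With hats denoting Fourier transforms, the relevant characteristics of $W$ are

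$$v_N=\sum_{j\in\mathbb Z^d}W_j^2=\frac1{(2\pi)^d}\int_{[-\pi,\pi]^d}\frac{\hat k(\omega)^2\,d\omega}{\{1+\lambda-\lambda\hat\ell(\omega)\}^2},\qquad s_N=\max_jW_j,\qquad\kappa_N=\frac{s_N^2}{v_N}.$$

To control $S$ near the boundary, we use Nash's method (compare Diaconis and Saloff-Coste [4]).

**Lemma 1** *For $n\ge1$, we have $(\Pi^n)_{ij}\le C\{(G\sqrt n)^{-d}+N^{-d}\}$.*

**Proof:** The case $n=1$ is clear. The matrix $\Pi$ is self-adjoint for $\langle y,z\rangle=\sum q_iy_iz_i$, and

$$\mathcal E(z)=\langle z,z\rangle-\langle\Pi z,\Pi z\rangle=\frac12\sum_{i,j}q_i(\Pi^2)_{ij}(z_i-z_j)^2.$$

Let $n_0=\max(1,\lfloor r_0G/(4\sqrt d)\rfloor)$. Cut each axis into $n_1=\lfloor N/n_0\rfloor$ intervals with lengths in $[n_0,2n_0)$, and call their products cells. Two sites in the same cell, or in cells with a common face, are at most $r_0G$ apart. For such sites $\Pi_{ij}\ge cG^{-d}$. Summing over intermediate sites in the cell of $i$ gives $(\Pi^2)_{ij}\ge cG^{-d}$ as well.

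Consequently, the sum of the squared deviations of $z$ from its cell means is at most $C\mathcal E(z)$. By Jensen's inequality, the sum of the squared differences of adjacent cell means is at most $CG^{-d}\mathcal E(z)$.

For $1\le m\le n_1$, group the cells into blocks with between $m$ and $2m$ cells per axis. The cells of a block form a grid graph with spectral gap at least $c/m^2$. The average of their means has modulus at most $C(mG)^{-d}$ times the sum of $|z_i|$ over the block. Thus

$$\langle z,z\rangle\le Cm^2\mathcal E(z)+C(mG)^{-d}\|z\|_1^2.$$

Apply this to the $j$-th column $z^n$ of $\Pi^n$, for which $\|z^n\|_1\le2^d$. The numbers $y_n=\langle z^n,z^n\rangle$ are nonincreasing. For some $C_1\ge1$ they satisfy $y_1\le C_1G^{-d}$ and

$$y_{n+1}-C_1(mG)^{-d}\le\Big(1-\frac1{C_1m^2}\Big)\{y_n-C_1(mG)^{-d}\}.$$

So $O(m^2)$ steps lower the bound $2C_1(mG/2)^{-d}$ to $2C_1(mG)^{-d}$. Using $m=2,4,\dots\le n_1$ in turn, we get $y_n\le C\{(G\sqrt n)^{-d}+N^{-d}\}$.

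Finally, $q_i(\Pi^n)_{ij}$ is the scalar product of a column of $\Pi^{\lfloor n/2\rfloor}$ and a column of $\Pi^{\lceil n/2\rceil}$. The Cauchy-Schwarz inequality completes the proof. ∎

**Lemma 2** *Let $a_n=(H+G\sqrt n)^{-d}$. Then*

*i)* $\displaystyle s_N\asymp\frac1{1+\lambda}\sum_{0\le n\le\lambda}a_n,\qquad v_N\asymp\frac1{(1+\lambda)^2}\sum_{0\le n\le\lambda}(n+1)a_n$.

*ii) $S_{ij}\le Cs_N$ and $\sum_jS_{ij}^2\le Cv_N$ at all sites.*

*iii)* $v_N\le\kappa_N\le C(Nh)^{-d}$.

**Proof:** Denote the right-hand sides in i) by $s^*$ and $v^*$. By Lemma 1 and $k_j\le CH^{-d}$, the entries of $\Pi^n\mathbf K$ are at most $C(a_n+N^{-d})$. Its row sums are at most 1. So a row of $\Pi^n\mathbf K$ and a row of $\Pi^{n'}\mathbf K$ have scalar product at most $C(a_{\max(n,n')}+N^{-d})$.

Insert these bounds into (3). Both $N^{-d}$ and the $a_n$ with $n>\lambda$ are at most $a_{\lfloor\lambda\rfloor}\le C\min(s^*,v^*)$. We obtain $S_{ij}\le Cs^*$ and $\sum_jS_{ij}^2\le Cv^*$. Letting the grid grow around $i$ with $H,G,\lambda$ fixed gives $s_N\le Cs^*$ and $v_N\le Cv^*$.

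For even $n$, Chebyshev's inequality shows that $k*\ell^{*n/2}$ puts mass at least $3/4$ on $C/a_n$ sites. Hence $c_n=(k*k*\ell^{*n})_0=\|k*\ell^{*n/2}\|_2^2\ge ca_n$. Moreover,

$$s_N\ge(k*W)_0=(1-\vartheta)\sum_n\vartheta^nc_n,\qquad v_N=(1-\vartheta)^2\sum_n(n+1)\vartheta^nc_n.$$

We have $\vartheta^n\ge1/e$ for $n\le\lambda$. Each odd term of $s^*$ or $v^*$ is at most twice its predecessor. This proves i) and ii).

Part iii) follows from $v_N\le s_N$ and $(\sum_{n\le\lambda}a_n)^2\le a_0\sum_{n\le\lambda}(2n+1)a_n$. ∎

For growing windows, $v_N$ can be expressed through the kernels.

**Lemma 3** *If $Nh,Ng\to\infty$, then, with no further condition on $\lambda$ or $g/h$,*

$$v_N=\frac{Q_N}{(Nh)^d}\{1+o(1)\},\qquad Q_N=\frac1{(2\pi)^d}\int_{\mathbb R^d}\frac{\hat K(\omega)^2\,d\omega}{\{1+\lambda-\lambda\hat L(g\omega/h)\}^2}.$$

**Proof:** Let $L^G$ equal $G^d\ell_j$ on the cube with centre $j/G$ and side $1/G$. These even densities have uniformly bounded supports and tend to $L$ in $L^1$. So $\widehat{L^G}(\omega)-\hat L(\omega)=o(1)\min(1,|\omega|^2)$ uniformly.

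On $[-\pi,\pi]^d$ we have $\widehat{L^G}(G\omega)=\hat\ell(\omega)\chi(\omega)$, where $\chi(\omega)=\prod_\nu\sin(\omega_\nu/2)/(\omega_\nu/2)$. Here $\chi\ge c$ and $1-\chi=O(|\omega|^2)$. With the Riemann-Lebesgue lemma, it follows that uniformly on this cube

$$\hat\ell(\omega)-\hat L(G\omega)=o(1)\min(1,|G\omega|^2).$$

Since $1-\hat L(\omega)\asymp\min(1,|\omega|^2)$, we may replace $1+\lambda-\lambda\hat\ell(\omega)$ in $v_N$ by $1+\lambda-\lambda\hat L(G\omega)$. The latter is of exact order $D(|\omega|)$, where $D(r)=1+\lambda\min(1,G^2r^2)$.

Extend $\hat k$ by zero outside the cube. By the same argument, $\hat k-\hat K(H\,\cdot)$ tends to 0 uniformly. Its squared $L^2$ norm is $o(H^{-d})$, because $\hat k(\cdot/H)\to\hat K$ pointwise and the $L^2$ norms converge by Parseval's identity. As $D$ is nondecreasing,

$$\int\frac{|\hat k(\omega)-\hat K(H\omega)|^2}{D(|\omega|)^2}d\omega\le o(1)\int_{|\omega|\le1/H}\frac{d\omega}{D(|\omega|)^2}+\frac{o(H^{-d})}{D(1/H)^2}=o(1)\int_{|\omega|\le1/H}\frac{d\omega}{D(|\omega|)^2}.$$

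This is $o(H^{-d}Q_N)$, since $\hat K\ge\cos1$ on the unit ball. ∎

We use the abbreviations

$$V_{K,N}=\sum_{j\in\mathbb Z^d}\frac{j_1^2}{H^2}k_j,\qquad V_{L,N}=\sum_{j\in\mathbb Z^d}\frac{j_1^2}{G^2}\ell_j,\qquad B_i=\frac12\{h^2V_{K,N}+\lambda g^2V_{L,N}\}\Delta\mu(x_i).$$

For $H,G\to\infty$, the first two tend to $\int z_1^2K(z)dz$ and $\int z_1^2L(z)dz$. The influence of the boundary is measured by

$$\pi_i=\min\{\vartheta^{n_i},\,2d\,e^{-n_i/\sqrt{1+\lambda}}\},\qquad n_i=\frac{\{\operatorname{dist}(x_i,\partial[0,1]^d)-\max(h,g)\}_+}g,$$

with $0^0=1$. Bounding the minimum by the geometric mean shows that $\pi_i\le Cb(b+g)=o(b)$ on compact subsets of $(0,1)^d$.

**Theorem 2.1** *Assume (A1) and (A2), and let the errors have mean 0 and variance $\sigma^2\in(0,\infty)$. Then the least-squares estimate $u=Sf$ satisfies, uniformly in $i\in I$,*

*i)* $\mathrm E\big(u_i-\mathrm Eu_i-\sum_jW_{i-j}\varepsilon_j\big)^2=O(\pi_i^2v_N)$.

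*ii)* $\operatorname{bias}u_i=B_i+O(h^{2+\beta})+O(\lambda g^2(b+g)^\beta)+O(b\pi_i)$.

*iii)* $\operatorname{var}u_i=\sigma^2v_N\{1+O(\pi_i)\}$.

*iv) $\operatorname{mse}u_i=B_i^2+\sigma^2v_N+o(b^4+v_N)$ on any set of sites where $\pi_i=o(b)$ uniformly.*

**Proof:** a) The free walk and the walk on $I$ have the same transitions outside $\partial I=\{l\in I:\min(p_l,q_l)<1\}$. To reach $\partial I$ from $i$, some coordinate has to change by at least $n_iG$.

Let $J$ be the number of moves of the free walk before its final one, so that $\mathrm P(J\ge n)=\vartheta^n$. Reaching $\partial I$ with these moves requires $J\ge n_i$. Let $Y_n$ be one coordinate of the displacement after $n$ of them. Then $1_{\{J\ge n\}}\exp(\pm Y_n/(G\sqrt{1+\lambda}))$ is a supermartingale, because $\vartheta e^{1/(2+2\lambda)}\le1$. By the maximal inequality, $\partial I$ is visited before the final move with probability at most $\pi_i$.

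The Markov property at the first visit gives

$$S_{i,\cdot}-W_{i-\cdot}=\sum_{l\in\partial I}\omega_{il}(S_{l,\cdot}-W_{l-\cdot}),\qquad\omega_{il}\ge0,\quad\sum_l\omega_{il}\le\pi_i, \tag{6}$$

as measures on $\mathbb Z^d$. By Lemma 2 ii),

$$\|S_{i,\cdot}-W_{i-\cdot}\|_2\le C\pi_i\sqrt{v_N}, \tag{7}$$

which proves i) and iii).

b) Let $NZ_K$ be the final move of the free walk and $NZ_L$ the sum of its other moves. These are independent and symmetric. The covariance matrices of $Z_K$ and $Z_L$ are $h^2V_{K,N}$ and $\lambda g^2V_{L,N}$ times the identity. By (4) and (6),

$$\mathrm Eu_i=\mathrm E\mu(x_i+Z_K+Z_L)+O(b\pi_i).$$

We have $\mathrm E(|Z_L|^4\mid J)\le3J^2g^4$, $\mathrm EJ=\lambda$ and $\mathrm EJ^2=\lambda(1+2\lambda)$. So Hölder's inequality gives

$$\mathrm E|Z_L|^{2+\beta}\le Cg^{2+\beta}\,\mathrm EJ^{1+\beta/2}\le C\lambda g^2(b+g)^\beta.$$

Taylor expansion in $Z_L$ now yields

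$$\mathrm Eu_i=\mathrm E\mu(x_i+Z_K)+\tfrac12\lambda g^2V_{L,N}\Delta\mu(x_i)+O\big(\lambda g^2(b+g)^\beta+b\pi_i\big). \tag{8}$$

Expanding the first term in $Z_K$ proves ii). Part iv) follows from ii) and iii). ∎

This contains the expansion of [6]. Under the assumptions made there, and with the integer $t$ defined there, $\pi_i\le\lambda^{t-1}=o(\lambda g^2)$ on the range of sites considered. Parseval's identity and the Lipschitz continuity of their kernel give

$$\|W-k\|_2\le\lambda\|k-k*\ell\|_2\le C\lambda\min(1,g/h)(Nh)^{-1/2}=o(\lambda g^2).$$

So i) and (8) reduce to the shifted Priestley-Chao estimate. In contrast, $Q_N<\int K^2$ for fixed $\lambda>0$ and fixed $g/h$, and regularization then lowers the leading variance term.

We turn to general penalizers. Let $\Psi_D(s^2)=2\int_0^s\psi$ and $\Psi_S(s^2)=2\int_0^s\varphi$, with fixed odd functions $\psi,\varphi$ satisfying

**(A3)** a) $\varphi$ is continuous, positive on $(0,\infty)$ and nondecreasing near 0, and $\varphi(s)=s+O(|s|^3)$ as $s\to0$.

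b) Either $\psi$ is Lipschitz continuous, or the errors have a bounded density and $\psi$ is the sum of a Lipschitz function and a function of bounded variation.

c) The scores $\xi_j=\psi(\varepsilon_j)$ satisfy $\mathrm Ee^{c|\xi_j|}<\infty$ for some $c>0$.

d) $M(t)=\mathrm E\psi(t-\varepsilon_j)$ satisfies $tM(t)>0$ for $t\ne0$, and $M(t)=t+O(|t|^3)$ as $t\to0$.

The unit slopes are a normalization. For other positive slopes, replace $\lambda$ by $\lambda\varphi'(0)/M'(0)$ and $\xi_j$ by $\xi_j/M'(0)$. Note that $\mathrm E\xi_j=-M(0)=0$. We write $\sigma_\psi^2=\mathrm E\xi_j^2$. Examples are given in Section 3.

Let $\operatorname{osc}(x,\delta)$ be the oscillation of $\psi$ on $(x-\delta,x+\delta)$. Writing the part of bounded variation as a difference of bounded monotone functions, we get from b)

$$\operatorname{osc}(x,\delta)\le C(1+\delta),\qquad\mathrm E\operatorname{osc}(x-\varepsilon_j,\delta)\le C_0\delta. \tag{9}$$

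In particular, $M$ is continuous. We define

$$\Phi(z)_i=\lambda\sum_j\ell_{i-j}\varphi(z_i-z_j),\qquad\Gamma(z)_i=\lambda\sum_j\ell_{i-j}(z_i-z_j)^2.$$

Fix $R>\max_{[0,1]^d}|\mu|$. We call $u\in[-R,R]^I$ *stationary* if no coordinate direction pointing into this box has a negative one-sided derivative of $Q$. All local minimizers over the box and all critical points in it are stationary. At a stationary point,

$$\sum_jk_{i-j}\psi\big((u_i-f_j)-\big)+\Phi(u)_i\le0\qquad\text{whenever }u_i>-R. \tag{10}$$

The nonlinear part of $\Phi$ carries the possibly large factor $\lambda$. The next lemma compensates for it by a perturbation, with constants that do not depend on $\lambda$.

**Lemma 4** *i) If $y=Tr$, then $T\Gamma(y)\le2T(yr)$.*

*ii) Under (A3) a), there is $\eta_0>0$ with the following property. Suppose that $\eta_1,\eta_2\le\eta_0$, that $|z_i-z_j|\le\eta_1$ whenever $\ell_{i-j}>0$, and that $\|T\Gamma(z)\|\le\eta_2$. Then there is a vector $y$ with*

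$$\Phi(z+y)=\lambda Az-Py,\qquad\|y\|\le C\eta_1\eta_2.$$

**Proof:** i) Since $\lambda Ay=r-Py$,

$$\Gamma(y)=2y\,\lambda Ay-\lambda A(y^2)=2yr-P(y^2)-(P+\lambda A)(y^2).$$

Apply $T$ and drop the two nonpositive terms.

ii) The set $\mathcal Y=\{y:\|y\|\le\eta_1,\ \|T\Gamma(y)\|\le\eta_2\}$ is nonempty, compact and convex. For $y\in\mathcal Y$, put $r(y)=\lambda A(z+y)-\Phi(z+y)$ and $F(y)=Tr(y)$. By (A3) a),

$$|r(y)|\le C\eta_1\{\Gamma(z)+\Gamma(y)\}.$$

Hence $\|F(y)\|\le\|T|r(y)|\,\|\le C\eta_1\eta_2$, and i) gives $\|T\Gamma(F(y))\|\le2(C\eta_1\eta_2)^2$. For small $\eta_0$, the continuous map $F$ therefore sends $\mathcal Y$ into itself. By Brouwer's theorem it has a fixed point, which solves the stated equation. ∎

We can now compare all stationary points with the least-squares estimate computed from the pseudo-data $\mu(x_j)+\xi_j$.

**Theorem 2.2** *Assume (A1)–(A3) and $\kappa_N\log N\to0$. Let*

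$$w=S(\mu+\xi),\qquad\zeta=b+g+\sqrt{\kappa_N\log N},\qquad\rho=\zeta^{1/4}\sqrt{v_N\log N}+\zeta b^2.$$

*i) For each $\gamma>0$ there is a constant $C$ such that, for large $N$ and with probability at least $1-N^{-\gamma}$, every stationary point $u$ satisfies*

$$\max_{i\in I}|u_i-w_i|\le C\rho.$$

*ii) If $\psi$ and $\varphi$ are nondecreasing, i) also holds for all minimizers of $Q$ over $\mathbb R^I$.*

*iii) If $\zeta\log^2N\to0$, then $\rho=o(\sqrt{v_N}+b^2)$. In this case, every measurable choice of a stationary point satisfies*

$$\operatorname{mse}u_i=B_i^2+\sigma_\psi^2v_N+o(b^4+v_N)$$

*uniformly on any set of sites where $\pi_i=o(b)$ uniformly.*

By Lemma 2 iii), the rate condition of iii) holds whenever $(b+g)\log^2N\to0$ and $(Nh)^d/\log^5N\to\infty$. Section 3 shows that it can also hold without localization.

**Proof:** We construct perturbations of $w$ which no stationary point can touch from below at a large height. This follows the idea of perturbed test functions of Evans [5] (compare also [7]).

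We use Bernstein's inequality [1, Theorem 2.10] in the following form. If the $X_j$ are independent and centred, and $\mathrm E|X_j|^n\le\frac12n!\,\sigma_j^2a^{n-2}$ for all $n\ge2$, then

$$\mathrm P\Big(\big|\textstyle\sum X_j\big|>\sqrt{2x\sum\sigma_j^2}+ax\Big)\le2e^{-x}.$$

We always take for $x$ a large multiple of $\log N$. Polynomially many such bounds then hold simultaneously with probability at least $1-N^{-\gamma}$, and we argue on that event.

Put $\tau=\sqrt{v_N\log N}$. By Lemma 2 iii) and the definitions,

$$\tau\le\zeta\to0,\qquad s_N\log N\le\tau\zeta,\qquad(2N)^{-3}\le\rho\to0.$$

a) *Splitting the sample.* Let $m=\lceil\zeta^{-1/2}\rceil$, and assign the sites independently and uniformly to classes $I_1,\dots,I_m$. By Bernstein's inequality and Lemma 2 ii), with positive probability

$$\sum_{j\in I_\nu}S_{ij}^2\le C(v_N/m+s_N^2\log N)\le Cv_N/m\qquad\text{for all }i,\nu.$$

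We fix such a partition. Let $e=S\xi$ and $e^\nu=S(\xi1_{I_\nu})$. Bernstein's inequality gives

$$\|e\|\le C\tau,\qquad\|e^\nu\|\le C\tau\zeta^{1/4}\le C\rho,\qquad\|S|\xi|\,\|\le C. \tag{11}$$

In particular, $\|w-\mu\|\le C(b+\tau)$ and $\|w\|<R$.

For $j\in I_\nu$, set $t_{ij}=w_i-e_i^\nu-\mu(x_j)$ if this has modulus at most $C_1(b+\tau)$, and $t_{ij}=0$ otherwise. Choose $C_1$ so that, under (11), the first case applies whenever $k_{i-j}>0$. By construction, $t_{ij}$ depends only on the errors outside $I_\nu$.

b) *Correcting the data term.* There is $c_0>0$ such that

$$M(t+s)\ge s+c_0t-C|s|^3\qquad\text{for }0\le t\le2R\text{ and small }|s|. \tag{12}$$

For $t$ below a small constant, this follows from the expansion in (A3) d). For the remaining $t$, it follows from positivity and continuity of $M$.

Let $\alpha=\min\{1/4,\,c_0/(8C_0+2)\}$. Let $\mathcal T$ be the set of numbers $\rho(1+\alpha)^n\le2R$ with $n=0,1,\dots$. It has $O(\log N)$ elements. For $t\in\mathcal T$, put $\delta=4\alpha t$ and

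$$\psi_\delta(x)=\inf_{|x'-x|<\delta}\psi(x'),\qquad M_\delta(x)=\mathrm E\psi_\delta(x-\varepsilon_j).$$

By (9), $M_\delta\ge M-C_0\delta$. Define

$$X_{ij}=\psi_\delta(t+t_{ij}-\varepsilon_j)+\xi_j-M_\delta(t+t_{ij}),\qquad r_i=\sum_jk_{i-j}X_{ij},\qquad z=-Tr.$$

Condition on the errors outside $I_\nu$. For $j\in I_\nu$, the variable $X_{ij}$ is then a centred function of $\varepsilon_j$ alone. Since $\xi_j=-\psi(-\varepsilon_j)$, the sum of its first two terms has modulus at most $\operatorname{osc}(-\varepsilon_j,t+|t_{ij}|+\delta)$. By (9), $|X_{ij}|\le C$, and its conditional variance is at most $C(t+\zeta)$.

As $T$ is nonnegative, $\sum_iT_{li}k_{i-j}X_{ij}$ equals $S_{lj}$ times a convex combination of the $X_{ij}$, $i\in I$. Such a combination obeys the same two bounds. By the conditional Bernstein inequality, the class $I_\nu$ contributes at most $C\{\tau\sqrt{(t+\zeta)/m}+\tau\zeta\}$ to $|z_l|$. Summing over $\nu$, we get for all $t\in\mathcal T$

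$$\|z\|\le C\{\tau\zeta^{-1/4}\sqrt{t+\zeta}+\tau\zeta^{1/2}\}\le C\sqrt{t\rho}. \tag{13}$$

The last step uses $\tau^2\zeta^{-1/2}\le\rho$ and $\tau\zeta^{1/4}\le\rho\le t$. The rest of the proof of i) is deterministic.

c) *Correcting the regularizer.* We apply Lemma 4 to $w+z=S\mu+e+z$. By part i) of that lemma, (11) and $\|T|r|\,\|\le C$, we have

$$\|T\Gamma(e)\|\le C\tau,\qquad\|T\Gamma(z)\|\le C\|z\|.$$

For fixed $i$, we have $S\mu-\mu(x_i)=T\mathbf K(\mu-\mu(x_i))$, and $\Gamma$ is unchanged by adding constants. So Lemma 4 i) and (4) give

$$(T\Gamma(S\mu))_i\le C\sum_jT_{ij}(b+|x_j-x_i|)^2\le Cb^2.$$

Lemma 4 ii) thus applies to $w+z$ with $\eta_1=C(\zeta+\|z\|)$ and $\eta_2=C(b^2+\tau+\|z\|)$. Both tend to 0 uniformly in $t$, and $\eta_1\eta_2\le C(\rho+\|z\|)$. Let $U=w+z+y$, with $y$ from that lemma. Since $\lambda Az=-r-Pz$, we get with (13)

$$\Phi(U)=\lambda Aw-r-P(U-w),\qquad\|U-w\|\le C\sqrt{t\rho}. \tag{14}$$

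Moreover, $U_i-U_j\to0$ uniformly in $t$ and in the pairs with $\ell_{i-j}>0$.

d) *Comparison.* Let $u$ be stationary and $t^*=\max_i(u_i-w_i)$, so that $t^*\le2R$. Suppose that $t^*\ge2C_2\rho$ for a large constant $C_2$. Choose $t\in\mathcal T$ with $t\le t^*<(1+\alpha)t$, and take the corresponding $U$. Then $t\ge C_2\rho$. If $C_2$ is large enough, (11) and (14) give $\|e^\nu\|\le\alpha t$ and $\|U-w\|\le\alpha t$.

Let $i$ maximize $u_i-U_i$. Then $|u_i-w_i-t|\le2\alpha t$. In particular $u_i>w_i>-R$, so (10) applies at $i$.

We first bound the data term. If $k_{i-j}>0$, then $u_i-f_j$ differs from $t+t_{ij}-\varepsilon_j$ by at most $3\alpha t<\delta$. Using (11), (12) and $|t_{ij}|^3\le C\rho$, we obtain

$$\begin{aligned}\psi\big((u_i-f_j)-\big)&\ge X_{ij}-\xi_j+M_\delta(t+t_{ij})\\&\ge X_{ij}+w_i-\mu(x_j)-\xi_j+(c_0-4C_0\alpha)t-C\rho.\end{aligned}$$

As $(P+\lambda A)w=\mathbf K(\mu+\xi)$, summation over $j$ gives

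$$\sum_jk_{i-j}\psi\big((u_i-f_j)-\big)\ge r_i-\lambda(Aw)_i+p_i\{(c_0-4C_0\alpha)t-C\rho\}. \tag{15}$$

Next we bound the regularizer. The function $\varphi$ is nondecreasing on some interval $[-s_0,s_0]$ and has a positive minimum on $[s_0,2R]$. Hence $\varphi(s)\ge\varphi(s')$ whenever $s'\le s\le2R$ and $|s'|$ is below a fixed small constant. By the choice of $i$, we have $U_i-U_j\le u_i-u_j\le2R$ for all $j$. With (14), it follows that

$$\Phi(u)_i\ge\Phi(U)_i\ge\lambda(Aw)_i-r_i-p_i\alpha t. \tag{16}$$

By (15) and (16), the left-hand side of (10) is at least $p_i(c_0t/2-C\rho)$, where $C$ does not depend on $C_2$. This is positive for large $C_2$, a contradiction. So $t^*<2C_2\rho$.

The assumptions are invariant under changing the signs of $u$, $\mu$ and $\varepsilon$. This gives the lower bound and proves i).

e) On the event of i), every minimizer over the box lies in its interior. If $Q$ is convex, it is therefore a global minimizer. If there were a global minimizer outside the box, the connecting segment would contain a minimizer on the boundary of the box, which is impossible. This proves ii).

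f) The first claim of iii) follows from $\rho=(\zeta\log^2N)^{1/4}\sqrt{v_N}+\zeta b^2$. We have $\|u\|\le R$, $\mathrm E\|w\|^4\le CN^d$ and $\rho\ge(2N)^{-3}$. So i) with large $\gamma$, together with the Cauchy-Schwarz inequality on the exceptional event, gives $\mathrm E\|u-w\|^2=O(\rho^2)$. It remains to apply Theorem 2.1 iv) to $w$. ∎

## 3 Applications

The expansions give the limit laws needed for pointwise inference. For least squares, they also determine exactly when the normal approximation is valid.

**Theorem 3.1** *Let $i=i(N)$ with $x_i\to x\in(0,1)^d$.*

*i) Under the assumptions of Theorem 2.1,*

$$v_N^{-1/2}(u_i-\mathrm Eu_i)\to_d\mathcal N(0,\sigma^2)$$

*holds if and only if $\kappa_N\to0$ or the errors are normal.*

*ii) Under the assumptions of Theorem 2.2 iii), and if $b^4=O(v_N)$, every measurable choice of a stationary point satisfies*

$$v_N^{-1/2}\big(u_i-\mu(x_i)-B_i\big)\to_d\mathcal N(0,\sigma_\psi^2).$$

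**Proof:** i) By (7), the weights $S_{ij}/\sqrt{v_N}$ have sum of squares $1+o(1)$ and maximum $\sqrt{\kappa_N}+o(1)$. Sufficiency is clear for normal errors. For $\kappa_N\to0$, it follows from Lindeberg's theorem.

Suppose that $\kappa_N\not\to0$. Along a subsequence, the largest weight tends to some $a>0$, and the sum of the other terms, which is tight, converges in law. A normal limit then has the law of $a\varepsilon_j$ as a convolution factor. By Cramér's theorem, convolution factors of a normal law are normal.

ii) Here $\rho=o(\sqrt{v_N})$, and $\operatorname{bias}w_i=B_i+o(\sqrt{v_N})$ by Theorem 2.1 ii). Apply i) to $w$, and then Theorem 2.2 i). ∎

By Lemma 2 iii), $Nh\to\infty$ always implies $\kappa_N\to0$. For curves, images and volumes, the case of bounded $Nh$ is also explicit.

**Corollary 1** *Assume (A1) and $d\le3$.*

*i)* $v_N\asymp(1+\lambda)^{-2}(Nh)^{-d}+(Nb)^{-d}$.

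*ii) If $Nh$ is bounded, then $\kappa_N\to0$ if and only if $\Theta=\lambda^{2-d/2}(Ng)^{-d}\to\infty$. In that case, $\kappa_N=O(\Theta^{-1}+\lambda^{-1/2})$.*

**Proof:** For $1\le n\le\lambda$, we have $(Nb)^{-d}\le a_n\le(\lambda/n)^{d/2}(Nb)^{-d}$. Also $(Nb)^{-d}\le a_0=(Nh)^{-d}$. Part i) now follows from Lemma 2 i).

For bounded $Nh$, the same lemma gives

$$\kappa_N\asymp\frac{\big(1+G^{-d}\sum_{1\le n\le\lambda}n^{-d/2}\big)^2}{1+\Theta}.$$

So $\Theta\to\infty$ is necessary. Conversely, $\Theta\to\infty$ implies $\lambda\to\infty$. The upper bound then follows from $G\ge1$ and $(\sum_{1\le n\le\lambda}n^{-d/2})^2=O(\lambda^{(3-d)/2})$. ∎

Finally, we verify (A3) for some common penalizers, up to the normalization of slopes. Condition a) holds when $\Psi_S(s^2)$ is any of

$$s^2,\qquad 2\sqrt{1+s^2}-2,\qquad\log(1+s^2),\qquad1-e^{-s^2}.$$

The last two are the nonconvex Perona-Malik penalizers. The quadratic data term satisfies b)–d) for centred errors with an exponential moment.

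For robust data terms, let the errors have a symmetric density $p_\varepsilon\in C^3$ with integrable derivatives and $p_\varepsilon'<0$ on $(0,\infty)$. The normal and Cauchy laws are examples. Let $\psi$ be odd, of bounded variation and positive on $(0,\infty)$. Then

$$M(t)=\int_0^\infty\psi(x)\{p_\varepsilon(x-t)-p_\varepsilon(x+t)\}\,dx$$

is odd and of class $C^3$. It has the sign of $t$, and $M'(0)=-2\int_0^\infty\psi\,p_\varepsilon'>0$. Hence b)–d) hold for the absolute value, for Huber's function and for the last three penalizers displayed above.

As an illustration, take $d\le3$, $Nh=1/2$, constant $Ng$ and $\lambda\asymp N^{8/(d+4)}$. This is classical regularization with a fixed neighbourhood and no localization. Corollary 1 gives $v_N\asymp b^4\asymp N^{-4d/(d+4)}$ and $\kappa_N=O(\lambda^{-1/2})$, so Theorems 2.2 and 3.1 apply. For each pair of penalizers and error law above, every measurable choice of a stationary point in the box is asymptotically normal at interior points. Its mean-square error there is of order $n^{-4/(d+4)}$, where $n=N^d$ is the sample size.
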